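# Proving that a cycle needs three colors: the Lasserre rank of the distinguished colors inequalities on bipartite graphs and odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distinguished colors inequality of the acyclic coloring polytope is associated with a cycle of length $n$ and a set of $k$ colors. Braga and Marenco showed that on an even cycle its disjunctive rank is $k$, regardless of $n$. We ask whether the cycle is really irrelevant. Let $n\ge4$, $k\ge3$, $m=\min\{n,k\}$ and $M=\max\{n,k\}$. For a shortest cycle of any bipartite graph we prove that the Lasserre rank is $\Theta(\min\{m,\sqrt{m\log(1+M/m)}\})$. When the graph is an odd cycle we prove that it is $\Theta(\min\{k,\log n\})$, also in the standard model for ordinary vertex coloring.

**Mathematics Subject Classification.** 90C10, 90C22, 05C15.

**Keywords.** Acyclic coloring, lift-and-project, Lasserre rank.

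## 1. Introduction

A proper vertex coloring of a graph $G$ is *acyclic* if every cycle shows at least three colors, and $\chi_A(G)$ is the least number of colors in such a coloring. The notion is due to Grünbaum [11]. Computing $\chi_A(G)$ is NP-hard and has applications to the estimation of sparse Hessians [7].

Braga, Delle Donne and Marenco [3] gave an integer programming model for this problem, with six families of inequalities that induce facets under technical hypotheses. One of them, the *distinguished colors inequalities*, is indexed by a cycle $\mathbf C$ and a set $\mathcal D$ of colors. When $\mathcal D$ is the whole palette, the inequality just says that at least three colors are used.

Braga and Marenco [4] proved that on an even cycle this inequality has disjunctive rank $|\mathcal D|$ whenever $|\mathcal D|\ge2$, and they suggested looking at other lift-and-project operators. Their value does not involve the cycle at all, which leads to the question of this work. *What makes it hard to prove that a cycle needs three colors: its length, its parity, or the number of colors on offer?*

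We answer it up to absolute constants. Put $n=|\mathbf C|\ge4$, $k=|\mathcal D|\ge3$, $m=\min\{n,k\}$, $M=\max\{n,k\}$, and

$$\rho(n,k)=\min\Big\{m,\ \sqrt{m\log(1+M/m)}\Big\},$$

where $\log$ is the binary logarithm. The ranks are as follows.

| Operator | $G$ bipartite, $\mathbf C$ a shortest cycle | $G=\mathbf C$ an odd cycle |
|---|---|---|
| Disjunctive | $k$, if $G=\mathbf C$ [4] | $k$, if $n\ge7$ |
| Lovász–Schrijver ($N$, $N_+$), Sherali–Adams | $\Theta(m)$ | $\Theta(\min\{k,\log n\})$ |
| Lasserre | $\Theta(\rho(n,k))$ | $\Theta(\min\{k,\log n\})$ |

The last row is the main result. In the bipartite case, length and palette play symmetric roles. With the usual choice $k=n$, an even cycle needs $\Theta(\sqrt n)$ Lasserre rounds and an odd cycle needs $\Theta(\log n)$. Spare colors are costly: with $k=2^n$ the even cycle needs $\Theta(n)$ rounds.

The closest earlier work on the Lasserre operator concerns the knapsack constraint $z_1+\dots+z_N\ge q$ with $0<q\le1/2$. Its rank is $\Omega(\min\{N,\sqrt{N\log(1/q)}\})$ by Kurpisz [13] and $O(\sqrt N\log(1/q))$ by Kurpisz, Potechin and Wirth [14]. Kurpisz, Slot and Zaytsev [15] treat general $q$. An even cycle resembles the case $N=k$, $q=1/n$, but for $k=n$ its rank is below the knapsack lower bound $\sqrt{n\log n}$. We borrow the use of symmetrization and polynomial growth from those papers. Our certificate couples two counts, one of vertices and one of colors, and our lower bound handles all cycles of a graph at once.

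Odd cycles are related to ordered search. For that problem Bun and Voronova [6] proved an approximate degree lower bound of $\Omega(\log N/(\log\log N)^2)$. We need a related estimate without the $\log\log$ loss, and prove it by a different method in Lemma 4.9. Lasserre gaps for the chromatic number, such as those of Tulsiani [21], concern graphs built from hard constraint satisfaction instances. We know of no earlier determination of these ranks on cycles.

Section 2 presents the operators and some facts on polynomials, and Section 3 presents the model. Section 4 contains the rank computations, and Section 5 closes with open problems.

## 2. The Lasserre operator

Let $L\subseteq[0,1]^p$ be given by linear constraints $g\ge0$. These include the bounds, and each equation is written as two inequalities. Polynomials in the model variables are regarded as functions on $\{0,1\}^p$. A *literal* is a function $z_i$ or $1-z_i$. A function is *$d$-sos* if it is a sum of squares of polynomials of degree at most $d$.

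**Definition 2.1** ([16, 17]). A *level-$r$ functional* is a linear functional $\mathsf E$ such that $\mathsf E[1]=1$, $\mathsf E[f^2]\ge0$ for $\deg f\le r+1$, and $\mathsf E[f^2g]\ge0$ for $\deg f\le r$ and every constraint $g$. The resulting points $(\mathsf E[z_1],\dots,\mathsf E[z_p])$ form $\mathrm{Las}_r(L)$.

The Sherali–Adams relaxation $\mathrm{SA}_r(L)$ [20] requires instead that $\mathsf E[Jg]\ge0$ for all products $J$ of at most $r$ literals.

For a convex set $Q$, the Lovász–Schrijver relaxation $N(Q)$ [19] consists of the points $z$ admitting a symmetric matrix $Y$ with $Ye_0=\operatorname{diag}Y=(1,z)$ and with all $Ye_i$ and $Y(e_0-e_i)$ in the cone over $\{1\}\times Q$. For $N_+(Q)$, the matrix must also be positive semidefinite.

The disjunctive relaxation $P_{\mathbb A}(L)$ [1] is the convex hull of the points of $L$ that are integral on the set $\mathbb A$ of variables. For $|\mathbb A|=r$ one has (see [17])

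$$\mathrm{Las}_r(L)\subseteq \mathrm{SA}_r(L)\cap N_+^r(L),\qquad \mathrm{SA}_r(L)\cup N^r_+(L)\subseteq N^r(L)\subseteq P_{\mathbb A}(L).\tag{2.1}$$

The *rank* of an inequality is the least $r$ at which it becomes valid, for the best choice of $\mathbb A$ in the disjunctive case. All these relaxations equal $L$ when $r=0$. We use the following standard form of duality.

**Lemma 2.2.** *If a linear function $f$ is positive on $\mathrm{Las}_r(L)$, then $f=\sigma+\sum_g\sigma_gg$, where $\sigma$ is $(r+1)$-sos and each $\sigma_g$ is $r$-sos.*

*Proof.* The functions of this form make up a convex cone in the space of functions of degree at most $2r+2$. The constant $1$ is interior to it, because $1\pm\chi\chi'=(\chi\pm\chi')^2/2$ for $\pm1$-valued characters $\chi,\chi'$. If $f$ were outside the cone, a separating functional could therefore be normalized to a level-$r$ functional with $\mathsf E[f]\le0$. □

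Let $P$ be a univariate polynomial of degree at most $d$. We use these classical facts (see [2], and [14, Thm. 5] for the last one).

- **(P1)** (Markov) If $|P|\le1$ on $[0,H]$, then $|P'|\le2d^2/H$ there.
- **(P2)** (Chebyshev) If $|P|\le1$ on $[a,H]$ with $0\le a\le H/2$, then $|P|\le\exp(3d\sqrt{a/H})$ on $[0,H]$.
- **(P3)** (Bernstein) If $|P|\le1$ on $[-1,1]$, then $|P(\alpha)|\le(3|\alpha|)^d$ for complex $|\alpha|\ge1$. Here $P$ may have complex coefficients.
- **(P4)** (Coppersmith–Rivlin [9]) If $|P|\le1$ at $N+1$ consecutive integers and $N\ge2d$, then $|P|\le\exp(O(1+d^2/N))$ on the interval that they span.
- **(P5)** (Markov–Lukács) If $P\ge0$ on $[a,b]$, then $P$ is a sum of terms of degree at most $d$, each a square times $1$, $z-a$, $b-z$ or $(z-a)(b-z)$.

Call $P$ *$(N,d)$-sos* if $P(\xi_1+\dots+\xi_N)$ is $d$-sos on $\{0,1\}^N$. The next lemma rests on the falling factorial certificates of [18].

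**Lemma 2.3.** *Let $0\le\ell<N$ be integers. If $P$ vanishes at $0,\dots,\ell-1$ and is nonnegative on $[\ell,N]$, then it is $(N,\deg P)$-sos.*

*Proof.* Write $(z)_j=z(z-1)\cdots(z-j+1)$ and apply (P5) to $P/(z)_\ell$ on $[\ell,N]$. Then $P$ is a sum of squares multiplied by $(z)_j$ or $(z)_j(N-z)$, with $j\in\{\ell,\ell+1\}$. At $z=\sum\xi_i$ these factors are sums of products of literals, and such a product equals its own square. □

## 3. Integer programming formulation for acyclic coloring

Let $G=(V,E)$ be a connected graph and $\mathcal T$ a set of colors. The binary variable $x_{vc}$ indicates that $v$ has color $c$, and $w_c$ indicates that $c$ may be used. The model of [3] minimizes $\sum_cw_c$ subject to

$$\sum_{c\in\mathcal T}x_{vc}=1\qquad(v\in V),\tag{3.1}$$

$$x_{uc}+x_{vc}\le w_c\qquad(uv\in E,\ c\in\mathcal T),\tag{3.2}$$

$$\sum_{v\in\mathbf C'}(x_{vc}+x_{vc'})\le|\mathbf C'|-1\qquad(\mathbf C'\text{ a cycle},\ c\ne c').\tag{3.3}$$

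From now on $L$ is its linear relaxation. Fix a cycle $\mathbf C=v_1\dots v_n$ with $n\ge4$ and a set $\mathcal D\subseteq\mathcal T$ of $k\ge3$ colors. We allow odd $n$ and $\mathcal D=\mathcal T$. The *distinguished colors inequality* is

$$\sum_{v\in\mathbf C}\sum_{c\in\mathcal D}x_{vc}\le n-3+\sum_{c\in\mathcal D}w_c.\tag{3.4}$$

Put $t_c=w_c$ for $c\in\mathcal D$, and $t_c=\sum_{v\in\mathbf C}x_{vc}$ for $c\notin\mathcal D$. By (3.1), inequality (3.4) is equivalent to

$$S:=\sum_{c\in\mathcal T}t_c-3\ge0.$$

Define $\lambda_r=1+\inf\{S(z):z\in\mathrm{Las}_r(L)\}$. Then (3.4) is valid at level $r$ exactly when $\lambda_r\ge1$. For $\mathcal D=\mathcal T$, the level-$r$ bound on $\chi_A(G)$ is $2+\lambda_r$.

Setting $x_{vc}=1/3$ and $w_c=2/3$ for three colors of $\mathcal D$, and all other variables to zero, gives a point of $L$ with $S=-1$. So every rank of (3.4) is at least $1$.

Call the following polynomials *relations*:

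$$1-\sum_cx_{vc},\qquad x_{vc}x_{vc'}\ \ (c\neq c'),\qquad x_{uc}x_{vc}\ \ (uv\in E),\qquad x_{vc}(1-w_c).$$

**Lemma 3.1.** *If $\mathsf E$ is a level-$r$ functional and $R$ is a relation, then $\mathsf E[hR]=0$ whenever $\deg h\le2r-4$.*

*Proof.* By polarization we may take $h=f^2$ with $\deg f\le r-2$. The first type is then immediate. For the second type let $g=1-\sum_cx_{vc}$, and for the last two let $g=w_c-x_{uc}-x_{vc}$ with $uv\in E$. In each case $Rg$ equals $-R$ minus a sum of products of three literals. Hence $0\le\mathsf E[(fR)^2g]\le-\mathsf E[(fR)^2]\le0$, and $(fR)^2=f^2R$. □

## 4. Ranks of the distinguished colors inequalities

All implied constants in this section are absolute.

### 4.1. The disjunctive, Lovász–Schrijver and Sherali–Adams ranks

**Proposition 4.1.** *In any graph, the disjunctive rank of (3.4) is at most $k$ and its $N$-rank is at most $m$. If $n$ is odd, its $N$-rank is also at most $2+\lceil\log(n-1)\rceil$.*

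*Proof.* The bound $k$ is proved as in [4]. Suppose that the variables $w_c$, $c\in\mathcal D$, are integral and that $j$ of them equal $1$. For $j=0$, $j=1$, $j=2$ and $j\ge3$, the left side of (3.4) is at most $0$, $n/2$, $n-1$ and $n$ respectively. In each case this is at most $n-3+j$. By (2.1), the bound $k$ holds for $N$ too.

Now let $Q\subseteq L$ be convex, $v\in V$, and let $Y$ witness $z\in N(Q)$. Symmetry of $Y$ and (3.1) give $Ye_0=\sum_cYe_{vc}$. Hence $z$ is a convex combination of points of $Q$ at which $v$ has an integral color, and these points lie in every face of the cube containing $z$.

By induction, the $N$-rank is therefore at most the number of adaptive queries to vertex colors needed to reach a face of $L$ that is empty or satisfies $S\ge0$. Seeing three colors on $\mathbf C$ gives $S\ge0$. Seeing at most two colors on all of $\mathbf C$ gives an empty face. So $n$ queries suffice.

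For odd $n$, first query $v_1$ and $v_n$, and suppose that they have distinct colors $c_0$ and $c_1$. Say that $v_i$ *agrees* if it has color $c_0$ with $i$ odd or color $c_1$ with $i$ even. Then $v_1$ agrees and $v_n$ does not. Binary search finds either a third color or two adjacent vertices of the same color. □

**Proposition 4.2.** *If $G=\mathbf C$ and $n\ge7$ is odd, the disjunctive rank of (3.4) is $k$.*

*Proof.* Let $\mathbb B$ be a set of $k-1$ variables. Some color $d\in\mathcal D$ occurs in none of them, and two further colors $c_0,c_1\in\mathcal D$ together occur in at most two. Since $n\ge7$, three consecutive vertices, say $v_2,v_3,v_4$, occur in neither of those two variables.

Color $v_5,\dots,v_n,v_1$ alternately $c_1,c_0,\dots,c_1,c_0$. Split $v_2$ equally between $c_1$ and $d$, $v_3$ between $c_0$ and $c_1$, and $v_4$ between $c_0$ and $d$. Set $w_{c_0}=w_{c_1}=1$, $w_d=1/2$, and the other $w_c$ to zero. This point lies in $L$, is integral on $\mathbb B$, and has $S=-1/2$. □

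For the lower bounds on bipartite graphs, suppose that $G$ has sides $V_0,V_1$ and girth $n$. Fix $c_0,c_1\in\mathcal D$, and let $\mathcal D'=\mathcal D\setminus\{c_0,c_1\}$ and $\kappa=k-2$.

For $d\in R\subseteq\mathcal D'$ and $U\subseteq V_1$, define a binary point $z(R,d,U)$ as follows. It colors $V_0$ with $c_0$, $U$ with $d$, and $V_1\setminus U$ with $c_1$, and it has $w_c=1$ exactly for $c\in R\cup\{c_0,c_1\}$. Write $z(R)$ for the point with $U=\emptyset$, which is also defined for $R=\emptyset$.

At these points $S+1=|R|$. The only constraints that can fail are (3.3) for the pairs $\{c_0,c_1\}$ and $\{c_0,d\}$. Their slacks are

$$|B\cap U|-1\quad\text{and}\quad|B\setminus U|-1,\qquad\text{where }B=\mathbf C'\cap V_1\text{ and }|B|\ge n/2.\tag{4.1}$$

The next argument is in the spirit of [8, 10].

**Proposition 4.3.** *If $G$ is bipartite of girth $n$, the $N$-, $N_+$- and Sherali–Adams ranks of (3.4) are $\Theta(m)$.*

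*Proof.* Only the lower bound remains, and we may assume $r:=\min\{n/2,k\}-3\ge0$. Let $\nu$ be the law of $z(\{d\},d,U)$ for uniformly random $d$ and $U$. Let $\mu$ be obtained by adding mass $2^{-r-1}/\kappa$ at $z(\emptyset)$ and normalizing. Then $\int S\,d\mu<0$.

Let $J$ be a product of at most $r$ literals, and let $g$ be a constraint (3.3) involving $c_0$. Conditioning $\nu$ on $d$ and on $J=1$ leaves at least three vertices of $B$ free, so the conditional mean of $g$ is at least $1/2$. If $J(z(\emptyset))=1$, then $\nu(J=1)\ge2^{-r}/\kappa$, because some $w_d$ with $d\in\mathcal D'$ does not occur in $J$. Since $g(z(\emptyset))\ge-1$, we get $\int Jg\,d\mu\ge0$. The other constraints hold on the whole support of $\mu$.

So the barycenter of $\mu$ lies in $\mathrm{SA}_r(L)$. By induction on $j$, the barycenter of $\mu$ conditioned on at most $r-j$ literals lies in $N_+^j(L)$, with its second moment matrix as witness. All three ranks thus exceed $r$. □

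### 4.2. An upper bound on the Lasserre rank

For odd $t$, define the polynomial $\beta_t$ of degree $(t-1)/2$ by $\beta_t(N\sin^2\theta)=\sin(t\theta)/(t\sin\theta)$. It satisfies

$$\beta_t(0)=1,\qquad|\beta_t(z)|\le1,\qquad z\beta_t(z)^2\le N/t^2\qquad(0\le z\le N).\tag{4.2}$$

The second case below adapts the small-error polynomials of [5, 12].

**Lemma 4.4.** *Let $N\ge1$, $K>0$, $\mu=\log(1+1/K)$ and $\delta=1+\sqrt{N\mu}+\mu$. There is a polynomial $b$ of degree $O(\delta)$ with $b(0)=1$ and $|b|\le1$ on $[0,N]$ such that $K-(z-1)b^2$ is $(N,O(\delta))$-sos. If $K\le1$, then also $|(z-1)b|\le1$ on $[0,N]$.*

*Proof.* **Case I: $K>1$.** Take $b=\beta_t$ for the least odd $t\ge\sqrt{N/K}$. Since $\mu\ge1/K$, the claim follows from (4.2) and Lemma 2.3.

**Case II: $K\le1$.** Let $\ell=\lceil\mu\rceil$ and replace $N$ by $N+\ell+1$. This changes $\delta$ by a bounded factor, and the extra variables can be set to zero afterwards. For $1\le j\le\ell$ put $d_j=\lceil\sqrt{N/j}\rceil$ and

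$$\psi_j(z)=T_{d_j}\Big(1-\frac zj\Big(1-\cos\frac{\pi}{2d_j}\Big)\Big),$$

where $T_d$ is the Chebyshev polynomial. We have $\psi_j(0)=1$, the zeros of $\psi_j$ are real, and the smallest is $j$. Also $|\psi_j|\le1$ on $[0,N]$, because $1-\cos(\pi/2d_j)\le2j/N$.

Moreover $|\psi_1(z)/(1-z)|\le1$ on $[0,N]$. This is clear for $z\ge2$, and for $z\le2$ the quotient is a product of factors $1-z/z_i$ with $z_i\ge1$.

For the least odd $t\ge2\sqrt{N/\ell}$, let

$$b=\frac{\psi_1}{1-z}\;\beta_t^{\ell}\prod_{j=1}^{\ell}\psi_j.$$

Its degree is $O(\sqrt{N\ell})$, and both $|b|$ and $|(z-1)b|$ are at most $1$ on $[0,N]$. On $[\ell+1,N]$ we have $|\beta_t|\le1/2$, so

$$zb^2\le4^{-\ell}z/(z-1)^2\le2^{-\ell}\le K.$$

Thus $u=zb^2/K$ vanishes at $0,\dots,\ell$ and lies in $[0,1]$ on $[\ell+1,N]$. Finally,

$$K-(z-1)b^2=b^2+K(1-u)^2+Ku(1-u),$$

and Lemma 2.3 applies to the last term. □

**Theorem 4.5.** *In any graph, the Lasserre rank of (3.4) is $O(\rho(n,k))$. Moreover, $\lambda_r=\Omega(r^2/n)$ for $r_0\le r\le\sqrt n$, where $r_0$ is an absolute constant.*

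*Proof.* Let $\mu=\log(1+M/m)$ and $\delta=\sqrt{m\mu}+\mu$. For the first claim it suffices to prove the bound $O(\delta)$, since Proposition 4.1 and (2.1) cover the case $\mu>m$.

**Step 1: an identity in two counts.** Let $X=\xi_1+\dots+\xi_n$ and $W=\eta_1+\dots+\eta_{k'}$ be sums of free binary variables, where $k/3\le k'\le2k$. Put $K=n/k'$. Lemma 4.4 gives $b$ for $(n,K)$ and $\tilde b$ for $(k',1/K)$. Both have degree $O(\delta)$, since $M\log(1+m/M)=O(m)$. Set

$$f=(X-1)b(X)^2,\qquad\tilde f=(W-1)\tilde b(W)^2,\qquad s=\big((W-1)\tilde b(W)b(X)\big)^2.$$

Then $s(X-1)=(W-1)f\tilde f$. Expanding shows that

$$(1+K)(1-f\tilde f)=(K-f)(1+\tilde f)+(1+f)(1-K\tilde f).$$

Multiplying by $W-1$ gives

$$(1+K)\big[W-1-s(X-1)\big]=W(W-1)\,(K-f)\,\frac{1+\tilde f}{W}+X(W-1)\,(1-K\tilde f)\,\frac{1+f}{X}.\tag{4.3}$$

The two quotients are polynomials, nonnegative on $[0,k']$ and $[0,n]$ respectively. By Lemmas 2.3 and 4.4, every factor on the right except $X(W-1)$ is $O(\delta)$-sos. If $k'\le n$, then

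$$1-s=(1-b^2)+b^2\big(1-(W-1)^2\tilde b^2\big)$$

is $O(\delta)$-sos as well.

**Step 2: fixing the colors of an edge.** Let $\mathsf E$ have level $r$, a large multiple of $\delta$. All identities below have degree $O(\delta)$, so by Lemma 3.1 we may compute modulo the relations. Then $1$ is the sum of the products $J=x_{v_1c}x_{v_2c'}$ over $c\ne c'$, and it suffices to prove $\mathsf E[JS]\ge0$ for each of them.

Let $\mathcal D^*=\mathcal D\setminus\{c,c'\}$, and put

$$W_0=\sum_{e\in\mathcal D^*}w_e,\qquad X_0=\sum_{v\in\mathbf C}\sum_{e\in\mathcal D^*}x_{ve},\qquad y_v=\sum_{e\notin\mathcal D\cup\{c,c'\}}x_{ve},\qquad Y=\sum_{v\in\mathbf C}y_v.$$

We have $S=(W_0+Y-1)+(t_c-1)+(t_{c'}-1)$. Each of $J(t_c-1)$ and $J(t_{c'}-1)$ is either a multiple of a relation or a sum of monomials. So it remains to show that $\mathsf E[J(W_0+Y-1)]\ge0$. Note that $X_0+Y-1$ is the slack of (3.3) for $\mathbf C,c,c'$.

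**Step 3: substitution.** Consider the following cases.

1. If $|\mathcal D^*|\le n$, take $X=X_0$, with one summand per vertex, and $W=W_0$. Then
$$W_0+Y-1=\big[W-1-s(X-1)\big]+s(X_0+Y-1)+(1-s)Y.$$
2. If $|\mathcal D^*|>n$, take $X=X_0+Y$, with one summand per vertex. Take $W=W_0+Y$, whose $|\mathcal D^*|+n$ summands are the $w_e$ and the $y_v$. Then
$$W_0+Y-1=\big[W-1-s(X-1)\big]+s(X_0+Y-1).$$

In both cases $k/3\le k'\le2k$ and all summands are idempotent modulo the relations, so Step 1 applies.

For each variable $x_{ve}$ occurring in $X$, some summand $\eta$ of $W$ satisfies $x_{ve}\eta=x_{ve}$ modulo the relations. Hence $x_{ve}(W-1)=\sum_{\eta'\ne\eta}(x_{ve}\eta')^2$, and $X(W-1)$ is a sum of squares too. By (4.3), $J(W_0+Y-1)$ is a sum of squares plus a square times a constraint. This proves the rank bound.

For the second claim, take $X=X_0+Y$ and $W=W_0+Y$ whatever the value of $k$. Let $b=\beta_t$ with $N=n$, and let $K=n/t^2$. The identity

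$$(1+K)W-1=(K-f)W+X(W-1)\frac{1+f}X+b(X)^2(X-1)$$

gives $\mathsf E[JW]\ge\mathsf E[J]/(1+K)$ at level $O(t)$. Summing over $J$ yields $\mathsf E[S+1]\ge t^2/(n+t^2)$, and we choose $t$ proportional to $r$. □

### 4.3. Bipartite graphs

Write $\varphi(t)=Ate^{At}$, where $A$ is a sufficiently large absolute constant. The following lemma controls the multipliers of all cycles at once.

**Lemma 4.6.** *Let $1\le r\le h/400$, and let $B_1,\dots,B_q\subseteq V_1$ have at least $h$ elements each. Let $\sigma_j,\tau_j$ be $r$-sos functions of the incidence vector of $U\subseteq V_1$. If*

$$\sum_j\sigma_j(U)\big(|B_j\cap U|-1\big)+\sum_j\tau_j(U)\big(|B_j\setminus U|-1\big)\le1\qquad\text{for all }U,\tag{4.4}$$

*then $\sum_j\sigma_j(\emptyset)\le\varphi(r^2/(2h))$.*

*Proof.* Let the incidence vector $\xi$ of $U$ have independent entries of mean $\theta\in[0,1/2]$. Expand a multilinear polynomial $f$ of degree at most $r$ as

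$$f=\sum_If_I(\theta)\prod_{v\in I}(\xi_v-\theta),\qquad\deg f_I\le r-|I|.$$

Put $\Phi_i(\theta)=(\theta(1-\theta))^i\sum_{|I|=i}f_I(\theta)^2$. This polynomial has degree at most $2r$, is nonnegative on $[0,1]$, and is divisible by $\theta^i$. Also $\Phi_0(0)=f(\emptyset)^2$. Orthogonality gives

$$\mathbb E f^2=\sum_i\Phi_i,\qquad\theta(1-\theta)\sum_v\mathbb E(\partial_vf)^2=\sum_ii\Phi_i.$$

Since $(a+b)^2\ge a^2/2-b^2$, we have

$$\mathbb E[\xi_vf^2]=\theta\,\mathbb E\big(f+(1-\xi_v)\partial_vf\big)^2\ge\tfrac\theta2\mathbb Ef^2-\theta(1-\theta)\mathbb E(\partial_vf)^2.$$

Summing over $h$ elements of $B_j$ yields

$$\mathbb E\big[f^2(|B_j\cap U|-1)\big]\ge\sum_i(h\theta/2-i-1)\Phi_i(\theta).$$

The same estimate holds for $B_j\setminus U$ with $1-\theta$ in place of $\theta$ in the coefficient. That coefficient is nonnegative because $h/4\ge r+1$. So the second sum in (4.4) has nonnegative mean.

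Put $z=h\theta/2$ and $H=h/4\ge100r$. Let $F_i(z)$ be the sum of the $\Phi_i$ over all squares in all the $\sigma_j$, and let $P_i=(z-i-1)F_i$. Then $\deg P_i\le3r$, $z^i$ divides $P_i$, and

$$\sum_{i=0}^rP_i(z)\le1\qquad(0\le z\le H).$$

Let $t=r^2/H$ and $i_0=\lceil3600t\rceil$, so that $1\le i_0\le37r\le H/2$. Define

$$\nu_i=\max_{[0,H]}(-P_i)\ge0,\qquad\Lambda=1+\sum_{i_0\le i\le r}\nu_i.$$

On $[i_0,H]$ every $P_i$ with $i<i_0$ is nonnegative. Hence every $P_i$ is at most $\Lambda$ there.

Fix $i$ with $i_0\le i\le r$. On $[16i,H]$ we have $0\le P_i/z^i\le\Lambda(16i)^{-i}$. By (P2), on all of $[0,H]$,

$$|P_i/z^i|\le\Lambda(16i)^{-i}e^{36\sqrt{ti}}\le\Lambda(16i)^{-i}2^i.$$

Since $P_i$ can be negative only for $z<i+1\le2i$, it follows that $\nu_i\le4^{-i}\Lambda$. Thus $\Lambda\le1+\Lambda/3$, and so $\Lambda\le2$.

Now $0\le P_0\le2$ on $[i_0,H]$, and (P2) gives $|P_0|\le2e^{9\sqrt{ti_0}}\le2e^{549t+9}$ on $[0,H]$. By (P1),

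$$\sum_j\sigma_j(\emptyset)=F_0(0)=P_0(1)-P_0(0)\le36t\,e^{549t+9}.$$

As $t=8\cdot r^2/(2h)$, the lemma follows. □

**Theorem 4.7.** *Let $G$ be bipartite and let $\mathbf C$ be a shortest cycle of $G$.*

1. *The Lasserre rank of (3.4) is $\Theta(\rho(n,k))$.*
2. *There is an absolute constant $r_1$ such that $\lambda_r=\Theta(r^2/n)$ whenever $r_1\le r\le\sqrt m/r_1$.*

*Proof.* Theorem 4.5 gives one direction of each claim. For the other, let $1\le r\le m/800$, and let $0\le\lambda<1$ with $\lambda<\lambda_r$. Apply Lemma 2.2 to $S+1-\lambda$.

Let $s(R)\ge0$ be the sum, over all cycles, of the multipliers of (3.3) for the pair $\{c_0,c_1\}$, evaluated at $z(R)$. It has degree at most $2r$ in the incidence vector of $R$. Evaluating the certificate at $z(\emptyset)$ gives $s(\emptyset)\ge\lambda$.

For $R\ne\emptyset$, fix $d\in R$ and evaluate the certificate at the points $z(R,d,U)$. Discard all terms except those in (4.1), as they are nonnegative, and divide by $|R|-\lambda$. This gives (4.4) with $h=n/2$. Hence

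$$s(R)\le\alpha(|R|-\lambda),\qquad\alpha:=\varphi(r^2/n).$$

The average $\bar s(j)$ of $s(R)$ over $|R|=j$ is a polynomial in $j$ of degree at most $2r$. So $q(z)=(\bar s(z)-\bar s(1))/(z-1)$ is a polynomial, and $|q|\le2\alpha$ at $2,\dots,\kappa$.

By (P4) and (P2), $|q|\le\alpha\exp(O(1+r^2/k))$ on $[0,\kappa]$. Then (P1) gives $q(2)-q(0)\le\alpha\varphi(r^2/k)$. On the other hand,

$$q(2)-q(0)=\bar s(2)-2\bar s(1)+\bar s(0)\ge\lambda-2\alpha(1-\lambda).$$

Therefore

$$\lambda\le\varphi(r^2/n)\big[2(1-\lambda)+\varphi(r^2/k)\big].\tag{4.5}$$

Suppose that (3.4) is valid at level $r$. If $r>m/800$, the first claim holds. Otherwise let $\lambda\to1$ in (4.5) and put $u=Ar^2/m$. We obtain

$$1\le\varphi(r^2/n)\varphi(r^2/k)\le\frac mM(ue^u)^2\le\frac mM(e^{4u}-1).$$

Thus $r^2\ge m\ln(1+M/m)/(4A)$, which proves the first claim.

If $1\le r\le\sqrt m/r_1$ with $r_1$ large, the right side of (4.5) is $O(r^2/n)$ and is less than $1/2$. As $\lambda$ was arbitrary, $\lambda_r=O(r^2/n)$. □

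The loss in the second claim is not merely a matter of rounding. There are bipartite graphs of arbitrarily large girth and average degree, whereas every graph has at most $(\chi_A-1)|V|$ edges. So at any fixed level, with a large enough palette, the bound can be arbitrarily close to $2$ while $\chi_A(G)$ is arbitrarily large.

### 4.4. Odd cycles

The binary search of Proposition 4.1 locates a third color in $O(\log n)$ queries. We show that sums of squares cannot do much better when there are enough colors.

For $N=2^\ell$ and $1\le i\le N$, let $s^i\in\{\pm1\}^N$ be the *step* with $s^i_j=-1$ for $j<i$ and $s_j^i=1$ for $j\ge i$. A probability measure on the torus $\{z\in\mathbb C^N:|z_j|=1\text{ for all }j\}$ *represents* a point $a$ if the integral of every polynomial $f(z_1,\dots,z_N)$ equals $f(a)$.

**Lemma 4.8.** *Let $\delta=1/65$. There is a probability measure $\mu_\ell$ on the torus such that each point $\delta s^i$ is represented by a probability measure $\pi\le2(3/2)^\ell\mu_\ell$.*

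*Proof.* Let $\nu_j$ be the law of $(\zeta,\dots,\zeta)\in\mathbb C^{2^j}$, with $\zeta$ uniform on the unit circle. Define

$$\mu_0=\nu_0,\qquad\omega_j=\tfrac34\mu_j+\tfrac14\nu_j,\qquad\mu_{j+1}=\omega_j\otimes\omega_j.$$

By induction, all these measures represent $0$.

Let $\nu_j^\pm$ have density $1+8\operatorname{Re}\sum_{a\ge1}(\pm\delta\bar\zeta)^a$ with respect to $\nu_j$. This density lies in $[7/8,9/8]$, and a monomial of total degree $a\ge1$ has integral $4(\pm\delta)^a$ under $\nu_j^\pm$. Hence $\frac34\mu_j+\frac14\nu_j^\pm$ represents $\pm\delta(1,\dots,1)$ and is at most $\frac98\omega_j$.

We now use induction on $\ell$. For $\ell=0$, the Poisson kernel at $\delta$ is at most $2$. A step of length $2^{j+1}$ is a step on one half and a constant vector on the other. After scaling by $\delta$, the first is represented by a measure at most $2(3/2)^j\mu_j\le2(3/2)^j\cdot\frac43\omega_j$. The second is represented by a measure at most $\frac98\omega_j$. Take the product and note that $\frac43\cdot\frac98=\frac32$. □

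**Lemma 4.9.** *Let $F_1,\dots,F_N$ be multilinear polynomials of degree at most $\Delta$ with coefficients in a Euclidean space. If $\sum_i\|F_i(y)\|^2\le B$ for all $y\in\{\pm1\}^N$, then*

$$\sum_i\|F_i(s^i)\|^2\le2\cdot390^{4\Delta}(3/2)^\ell B.$$

*Proof.* Put $F=(F_1,\dots,F_N)$. By multilinearity, $\|F\|\le\sqrt B$ on $[-1,1]^N$.

For $z$ on the torus, write $65z=130u+130\sqrt{-1}\,v$ with $u,v\in[-\frac12,\frac12]^N$. The polynomial $F(\alpha u+\beta v)$ has norm at most $\sqrt B$ on $[-1,1]^2$. Apply (P3) in each of $\alpha$ and $\beta$ to its inner products with unit vectors. This gives $\|F(65z)\|\le390^{2\Delta}\sqrt B$.

By Lemma 4.8 and Jensen's inequality,

$$\|F_i(s^i)\|^2\le2(3/2)^\ell\int\|F_i(65z)\|^2\,d\mu_\ell(z).$$

The measure does not depend on $i$, so we may sum over $i$. □

**Theorem 4.10.** *Let $G=\mathbf C$ be an odd cycle with $n\ge5$.*

1. *If $r\ge1$ and $k\ge2r+7$, then $\lambda_r\le2^{O(r)}n^{-1/5}$.*
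2. *The Lasserre, Sherali–Adams, $N_+$- and $N$-ranks of (3.4) are all $\Theta(\min\{k,\log n\})$.*

*Proof.* If (3.4) is valid at level $r\ge1$, the first claim forces $k\le2r+6$ or $r=\Omega(\log n)$. So the second claim follows from the first, Proposition 4.1 and (2.1).

To prove the first claim, let $0\le\lambda<\lambda_r$ and apply Lemma 2.2 to $S+1-\lambda$.

**Step 1: removing the constraints.** At feasible binary points, the slacks of (3.1), (3.2) and the bounds take values in $\{0,1\}$, so they equal their squares. At these points we also have

$$\frac{n-1}2-\sum_vx_{vc}=x_{v_1c}\sum_{j=2}^{(n-1)/2}(1-x_{v_{2j-1}c}-x_{v_{2j}c})+(1-x_{v_1c})\sum_{j=1}^{(n-1)/2}(1-x_{v_{2j}c}-x_{v_{2j+1}c}).$$

The right side is a sum of quadratic functions with values in $\{0,1\}$. The slack of (3.3) is the sum of two such expressions. Hence there is a vector-valued polynomial $Q$ of degree at most $r+2$ with

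$$\|Q\|^2=S+1-\lambda\qquad\text{at all feasible binary points.}\tag{4.6}$$

**Step 2: encoding sign vectors.** Fix $c_0,c_1\in\mathcal D$ and a set $\mathcal D'$ of $\kappa=2r+5$ other colors of $\mathcal D$. Let $N=2^\ell$ be the largest power of two with $2N+3\le n$, so that $n\le7N$.

List the cycle as $o_0,u_1,o_1,\dots,u_{N+1},o_{N+1}$, followed by an even number of further vertices. Color these further vertices $c_0,c_1,\dots,c_0,c_1$.

Let $d,d'\in R\subseteq\mathcal D'$ and $y,\theta\in\{\pm1\}^N$. Put $y_0=-1$ and $y_{N+1}=\theta_{N+1}=1$, and complete the point as follows.

- The vertex $o_j$ gets $c_0$ if $y_j=-1$, and $c_1$ otherwise.
- If $y_{j-1}=y_j$, then $u_j$ gets the color of $\{c_0,c_1\}$ that its neighbors do not have.
- If $y_{j-1}\ne y_j$, then $u_j$ gets $d$ when $\theta_j=1$, and $d'$ when $\theta_j=-1$.
- We set $w_c=1$ exactly for $c\in R\cup\{c_0,c_1\}$.

This is a feasible binary point with $S+1=|R|$, and its coordinates have degree at most $3$ in $(y,\theta)$. Let $F(y,\theta)$ be the value of $Q$ there, written as a multilinear polynomial of degree at most $3(r+2)$. By (4.6), $\|F\|^2\le\kappa$ on sign vectors.

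For $y=s^i$, the only vertex with a color in $\mathcal D'$ is $u_i$. Let $Q_{i,d}(R)$ be the value of $Q$ at this coloring with $u_i$ colored $d$ and with $w$ given by $R$. We use this notation for all $R\subseteq\mathcal D'$, although the point is feasible only when $d\in R$. It is a polynomial of degree at most $r+2$ in the incidence vector of $R$.

**Step 3: a position whose color is almost invisible.** Let $F_i(y)=\mathbb E_\theta[\theta_iF(y,\theta)]$, with $\theta$ uniform. Bessel's inequality gives $\sum_i\|F_i(y)\|^2\le\kappa$ for every sign vector $y$. Since $F(s^i,\theta)$ depends only on $\theta_i$,

$$2F_i(s^i)=Q_{i,d}(R)-Q_{i,d'}(R).$$

Apply Lemma 4.9, sum over the at most $\kappa^22^\kappa$ triples $(R,d,d')$, and average over $i$. We obtain a single $i$ such that

$$\|Q_{i,d}(R)-Q_{i,d'}(R)\|\le\varepsilon\qquad\text{whenever }d,d'\in R,\tag{4.7}$$

where $\varepsilon^2=8\kappa^32^\kappa\,390^{12(r+2)}(3/4)^\ell$. Fix this $i$.

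**Step 4: gluing.** By Möbius inversion,

$$Q_{i,d}(R)=\sum_{I\subseteq\mathcal D'\setminus R}a_d(I),\qquad a_d(I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}Q_{i,d}(\mathcal D'\setminus I').$$

The degree bound gives $a_d(I)=0$ for $|I|>r+2$. If $d,d'\notin I$, then (4.7) gives $\|a_d(I)-a_{d'}(I)\|\le2^{|I|}\varepsilon$.

For each $I$ with $|I|\le r+2$, choose $d(I)\in\mathcal D'\setminus I$, and define

$$P(R)=\sum_{I\subseteq\mathcal D'\setminus R,\ |I|\le r+2}a_{d(I)}(I).$$

Then $P$ has degree at most $r+2$, and $\|P(R)-Q_{i,d}(R)\|\le3^\kappa\varepsilon$ whenever $d\in R$.

Let $\Gamma(R)=\|P(R)\|^2-|R|+\lambda$. By (4.6), every nonempty $R$ satisfies

$$|\Gamma(R)|\le3^\kappa\varepsilon(2\sqrt\kappa+3^\kappa\varepsilon).$$

The degree of $\Gamma$ is at most $2r+4<\kappa$, so $\sum_R(-1)^{|R|}\Gamma(R)=0$. Consequently

$$\lambda\le\Gamma(\emptyset)\le6^\kappa\varepsilon(2\sqrt\kappa+3^\kappa\varepsilon)\le2^{O(r)}(3/4)^{\ell/2}.$$

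Finally, $(3/4)^{\ell/2}\le N^{-1/5}\le(n/7)^{-1/5}$. □

**Corollary 4.11.** *Theorem 4.10 also holds for the standard vertex coloring model, given by (3.1) and (3.2) alone.*

*Proof.* Deleting constraints weakens every relaxation, so the bound on $\lambda_r$ and the lower bounds on the ranks persist. One round of $N$ yields the odd hole inequalities $\sum_{v}x_{vc}\le(n-1)/2$ [19], and these imply (3.3). So the $N$-rank increases by at most one, and (2.1) gives the other upper bounds. □

## 5. Conclusions and open problems

On cycles, the disjunctive rank of a distinguished colors inequality records only the number of colors. The stronger operators also detect length and parity. On an odd cycle a third color can be found by binary search, and all four hierarchies have ranks of the same order. In a bipartite graph the Lasserre operator gains up to a square root over the others, and the gain is largest when girth and palette have comparable size.

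Several questions remain.

- Our estimates hold up to constant factors, and the constants in the lower bounds are far from optimal. What are the leading constants for $k=n$?
- For non-bipartite graphs other than cycles we have only upper bounds. Which graph parameters determine the rank there?
- The coloring bound exceeds $2$ after a bounded number of Lasserre rounds, so integer rounding helps on a single cycle. What is the Chvátal rank of (3.4) as a function of $n$ and $k$?

## References

[1] E. Balas, S. Ceria and G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Program.* **58** (1993) 295–324.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer (1995).

[3] M. Braga, D. Delle Donne and J. Marenco, A polyhedral study of the acyclic coloring problem. *Discrete Appl. Math.* **160** (2012) 2606–2617.

[4] M. Braga and J. Marenco, Exploring the disjunctive rank of some facet-inducing inequalities of the acyclic coloring polytope. *RAIRO-Oper. Res.* **50** (2016) 627–644.

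[5] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, Bounds for small-error and zero-error quantum algorithms. *Proc. of FOCS* (1999).

[6] M. Bun and N. Voronova, Approximate degree lower bounds for oracle identification problems. arXiv:2303.03921 (2023).

[7] T.F. Coleman and J. Cai, The cyclic coloring problem and estimation of sparse Hessian matrices. *SIAM J. Alg. Disc. Meth.* **7** (1986) 221–235.

[8] W. Cook and S. Dash, On the matrix-cut rank of polyhedra. *Math. Oper. Res.* **26** (2001) 19–30.

[9] D. Coppersmith and T.J. Rivlin, The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23** (1992) 970–983.

[10] M.X. Goemans and L. Tunçel, When does the positive semidefiniteness constraint help in lifting procedures? *Math. Oper. Res.* **26** (2001) 796–815.

[11] B. Grünbaum, Acyclic colorings of planar graphs. *Israel J. Math.* **14** (1973) 390–408.

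[12] J. Kahn, N. Linial and A. Samorodnitsky, Inclusion-exclusion: exact and approximate. *Combinatorica* **16** (1996) 465–477.

[13] A. Kurpisz, Sum-of-squares bounds via Boolean function analysis. *Proc. of ICALP* (2019).

[14] A. Kurpisz, A. Potechin and E.S. Wirth, SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. arXiv:2107.04100 (2021).

[15] A. Kurpisz, L. Slot and M. Zaytsev, On the distribution of unweighted minimum knapsack instances with large SOS rank. arXiv:2605.00594 (2026).

[16] J. Lasserre, An explicit exact SDP relaxation for nonlinear 0-1 programs. *Lect. Notes Comput. Sci.* **2081** (2001) 293–303.

[17] M. Laurent, A comparison of the Sherali-Adams, Lovász-Schrijver, and Lasserre relaxations for 0-1 programming. *Math. Oper. Res.* **28** (2003) 470–496.

[18] T. Lee, A. Prakash, R. de Wolf and H. Yuen, On the sum-of-squares degree of symmetric quadratic functions. *Proc. of CCC* (2016).

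[19] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.* **1** (1991) 166–190.

[20] H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3** (1990) 411–430.

[21] M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy. *Proc. of STOC* (2009).
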